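\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\begin{center}
{\LARGE The worst censoring in high dimensions}\\[0.8cm]
\textit{Minimax estimation in the sparse left-censored linear model\\
when only the percentage of censored data is given}\\[0.5cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In the sparse left-censored linear model of M\"uller and van de Geer, the
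censoring level may depend on the covariates in any way. We ask how much harm it
can do if it has to leave a fraction $\pi$ of the observations uncensored.

For Gaussian design with $p\ge n$ covariates, of which $2\le s\le p^{1/3}$ are
active, the minimax squared estimation error is of order
\[
\min\Big\{1,\ \frac{s\log p}{n\pi}+\frac1{n\pi^3}
+\Big(\frac{s\log p}{n\pi^2}\Big)^2\Big\}.
\]
The upper bound also holds for every isotropic log-concave design. It is attained
without knowledge of $\pi$, of the censoring mechanism or of the error
distribution. In contrast, for $p\ge n^2$ the $l_1$-penalised Powell estimator can
have squared error of order at least $\min\{1,s\log p/(n\pi^5)\}$ at every value
of its tuning parameter. We prove a barrier at the same scale for low-degree
polynomials.
\end{abstract}

\section{Introduction}
Powell \cite{Powell} estimated the left-censored linear model by least absolute
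deviations. M\"uller and van de Geer \cite{MvdG} added an $l_1$-penalty and
obtained oracle inequalities for $p\gg n$. Their model allows any joint
distribution of the covariates $x$ and the censoring level $c$, and censoring
enters their bounds through a single constant $C_2$. They interpret $C_2$ in terms
of the percentage of censored data. From simulations with $c$ independent of $x$,
they conclude that the distribution of $c$ hardly matters once this percentage is
fixed. This suggests a question: \emph{what accuracy does the percentage alone
guarantee?}

Let $\pi$ be the uncensored fraction. Counting observations suggests a squared
error of $s\log p/(n\pi)$. However, the uncensored observations may lie in a slab
of width $\pi$, and then $C_2$ is of order $\pi^3$. Even an optimal prediction
bound, divided by $C_2$, gives only $s\log p/(n\pi^3)$. We show that neither
expression is the answer. The minimax rate has three terms, and consistent
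estimation is possible exactly when
\[
n\gg \frac{s\log p}{\pi^2}+\frac1{\pi^3}.
\]
The upper bound rests on the fact that censoring can seriously damage only
$O(\log(2/\pi))$ directions. The term $(s\log p/(n\pi^2))^2$ in the lower bound
arises because these directions can be hidden.

Later work on high-dimensional censored regression covers confidence intervals
\cite{BG}, the Tobit likelihood \cite{JZ} and pairwise differences \cite{PX}. As
far as we know, the optimal dependence on the percentage under covariate-dependent
censoring has not been studied. Nor does it follow from the minimax theory of the
linear model. The bounds in \cite{RWY,Verzelen} match only up to ratios of sparse
eigenvalues, and \cite{PM} treats the worst design with a given smallest singular
value. Conditioning a Gaussian vector on an event of probability $\pi$ is known to
keep its covariance above a multiple of $\pi^2$ and to change it little in
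Frobenius norm \cite{DGTZ}. Sparse regression with few outlying eigenvalues is
studied in \cite{KKMR}, but for the prediction error.

Several of our tools are borrowed. The pilot estimator is a truncated min-max
estimator in the manner of \cite{AC}. Its correction follows the de-biased Lasso
\cite{ZZ,vdGBRD,JM} and the minimax linear weights of \cite{HW}, applied here to
the whole parameter vector. The lower bound for the third term adapts the idea of
Cai and Guo \cite{CG} of perturbing the coefficients and the design together. Here
the design distribution is fixed, so the perturbation has to come from the
censoring. Design-dependent lower bounds for the least squares Lasso appear in
\cite{Bellec,PM}. The link between sparse regression and a hidden direction of
small variance, on which our low-degree bound is built, is due to \cite{KKMR,BDT}.

Section \ref{S2} introduces the model, the assumptions and the estimator. The
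results are stated in Section \ref{S3} and proved in Section \ref{S4}. Section
\ref{S5} compares the rates.

\section{Model description and notation}\label{S2}
We observe $n$ independent copies $(x_i,c_i,y_i)$ of $(x,c,y)$, where
\[
y=\max\{c,\ x\beta^0+\varepsilon\}.
\]
Here $x\in\R^p$ is a row vector and $\varepsilon$ is independent of $(x,c)$. The
conditional law of $c$ given $x$ is called the \textbf{mechanism}. It is unknown
and arbitrary. Throughout, $3\le n\le p$, $1\le s\le p$ and
\[
\beta^0\in\B_s:=\{\beta\in\R^p:\ \|\beta\|_2\le1,\
\beta\text{ has at most $s$ non-zero entries}\}.
\]
The estimator of \cite{MvdG} minimises, over a bounded set,
\begin{equation}\label{CL}
\frac1n\sum_{i=1}^n\big|y_i-\max\{c_i,x_i\beta\}\big|+\lambda\|\beta\|_1 .
\end{equation}

We allow $c=\pm\infty$, with the convention $\infty-\infty=0$. For a function
$a:\R^p\to[0,1]$, the \textbf{two-level mechanism} $a$ sets $c=-\infty$ with
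probability $a(x)$ and $c=+\infty$ otherwise.

\begin{remark}
Infinite levels only simplify the lower bounds. If they are replaced by $\pm M$,
then with probability tending to one as $M\to\infty$, the same responses are
censored and \eqref{CL} is unchanged on the unit ball.
\end{remark}

\subsection*{Notation}
Let $f_\beta:=x\beta\vee c$, $f_0:=f_{\beta^0}$ and $\rho_\beta:=|y-f_\beta|$. We
write $Pg$ for the expectation of a function $g$ of one observation, and $\phi$
for the standard normal density. Define
\[
\psi(t):=\max\{-1,\min\{1,t\}\},\qquad
\ell(\beta):=\E\,\psi(f_\beta-f_0)^2,\qquad d:=s\log p,
\]
and the rate
\begin{equation}\label{rate}
R:=\min\Big\{1,\ \frac{d}{n\pi}+\frac1{n\pi^3}
+\Big(\frac{d}{n\pi^2}\Big)^2\Big\}.
\end{equation}
The constants $C$, and those hidden in $\lesssim,\gtrsim,\asymp$, depend only on
$K,\kappa,L$ below. In the lower bounds they are universal.

\subsection*{Model Assumptions}
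\begin{condition}[Design condition]\label{C1}
For every $j\le p$ and all orthonormal $u_1,\dots,u_j\in\R^p$, the vector
$(xu_1,\dots,xu_j)$ has a density bounded by $K^j$, and $\E|xu_1|^{12}\le K^{12}$.
\end{condition}
The standard Gaussian design satisfies this with $K=3$. The condition also holds,
with $K$ independent of $p$, for independent centred coordinates with bounded
densities and bounded twelfth moments (see \cite{RV} for the density bound), and
for all isotropic log-concave designs (see \cite{KL}).

\begin{condition}[Error assumptions]\label{C2}
The distribution function $\nu_0$ of $\varepsilon$ satisfies $\nu_0(0)=1/2$ and
has an $L$-Lipschitz derivative with $\dot\nu_0(0)\ge\kappa>0$.
\end{condition}
This is the error condition of \cite{MvdG}. No moments are required.

\begin{condition}[Percentage condition]\label{C3}
$P(x\beta^0\ge c+1)\ge\pi$, where $0<\pi\le1$.
\end{condition}
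As in Powell's rank condition, we count the observations whose median lies above
the censoring level by a fixed margin. This is our only assumption on the
mechanism. For a two-level mechanism, $P(x\beta^0\ge c+1)=P(y>c)=\E a(x)$.

\subsection*{The corrected estimator}
Split the sample into two halves of size $N=\lfloor n/2\rfloor$, with empirical
measures $P_N^{(1)}$ and $P_N^{(2)}$. Let $\G:=\B_s\cap(p^{-3}\mathbb Z)^p$.

\emph{Pilot.} Put
\[
\tilde\beta:=\argmin_{\beta\in\G}\ \max_{\beta'\in\G}\
P_N^{(1)}\psi(\rho_\beta-\rho_{\beta'}).
\]

\emph{Weights.} Let $I$ be the set of indices in the second half with
$x_i\tilde\beta\ge c_i+1/2$. For a sufficiently large constant
$C_0=C_0(K,\kappa,L)$, the set of plausible errors of the pilot is
\[
\hat D:=\Big\{\Delta\in\tilde\beta-\G:\
\sum_{i\in I}\psi(x_i\Delta)^2\le C_0d\Big\}.
\]
Choose vectors $\hat W_i\in\R^p$, $i\in I$, which minimise
\[
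J(W):=\max_{\Delta\in\hat D}\Big\|\Delta-\sum_{i\in I}W_i\,\psi(x_i\Delta)\Big\|_2^2
+(|I|+d^2)\max_{i\in I}\|W_i\|_2^2 .
\]

\emph{Correction.} With $h:=|I|^{-1/3}$, put
\[
U:=\sum_{i\in I}\hat W_i\big(\one\{y_i\le x_i\tilde\beta\}-\tfrac12\big),\qquad
\hat\nu:=\kappa\vee\frac{\#\{i\in I:\ 0<y_i-x_i\tilde\beta\le h\}}{|I|h}.
\]
The estimator $\check\beta$ is a point of $\B_s$ nearest to
$\tilde\beta-U/\hat\nu$ in $\|\cdot\|_2$. If $I$ is empty, set
$\check\beta:=\tilde\beta$. Ties are broken by a fixed rule, so the weights do not
depend on the responses of the second half. Apart from the data, the estimator
uses only $s,K,\kappa,L$.

\section{Results}\label{S3}
\begin{theorem}[Upper bound]\label{T1}
Under Conditions \ref{C1}--\ref{C3},
\[
\E\|\check\beta-\beta^0\|_2^2\lesssim R
\qquad\text{and}\qquad
\E\|\check\beta-\beta^0\|_1^2\lesssim sR .
\]
\end{theorem}

For the lower bounds we assume, with a large universal constant $p_0$, that
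\begin{equation}\label{standing}
x\sim N(0,I_p),\qquad p\ge p_0,\qquad 2\le s\le p^{1/3},\qquad 0<\pi\le1/4 .
\end{equation}

\begin{theorem}[Lower bound]\label{T2}
Assume \eqref{standing}. Every estimator $\hat\beta$ satisfies
\[
\sup\E\|\hat\beta-\beta^0\|_2^2\gtrsim R
\qquad\text{and}\qquad
\sup\E\|\hat\beta-\beta^0\|_1^2\gtrsim sR .
\]
The suprema are over $\beta^0\in\B_s$, two-level mechanisms with
$\pi\le P(y>c)\le2\pi$, and errors that are standard normal or standard logistic.
The estimator may know the error distribution.
\end{theorem}

Thus $R$ is the minimax rate, up to constants that do not depend on $n,p,s,\pi$.
The next result shows that, for logistic errors, no mechanism escapes its first
term.

\begin{proposition}\label{P1}
Assume \eqref{standing} and let $\varepsilon$ be standard logistic. Fix any
mechanism and any $\bar\beta\in\R^p$ with $P(x\bar\beta+\varepsilon>c)\le\pi$.
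Every estimator satisfies
\[
\sup_{\beta^0\in\bar\beta+\B_s}\E\|\hat\beta-\beta^0\|_1^2
\gtrsim s\min\Big\{1,\frac{d}{n\pi}\Big\}.
\]
\end{proposition}

\begin{remark}[Asymptotics]
The first term is the largest of the three in \eqref{rate} exactly when
\[
\pi^{-2}\le s\log p\le n\pi^3 .
\]
In this range the worst mechanism costs, up to a constant, no more than discarding
observations at random. On both sides of the range it can cost much more.
Moreover, $R\to0$ if and only if $n\pi^2/(s\log p)\to\infty$ and
$n\pi^3\to\infty$.
\end{remark}

We now turn to the estimator of \cite{MvdG}. Call a unit vector \emph{$k$-flat} if
it has $k$ entries equal to $k^{-1/2}$. For an $s$-flat vector $u$, the
\textbf{slab mechanism} is the two-level mechanism
\[
a_u(x):=\tfrac12\exp\big(-(xu)^2/(2\tau^2)\big),\qquad \tau:=4\pi .
\]
Put $\sigma^2:=\tau^2/(1+\tau^2)$. The uncensored fraction is
$\sigma/2\in(\pi,2\pi)$. Given that an observation is uncensored,
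$xu\sim N(0,\sigma^2)$, and the component of $x$ orthogonal to $u$ is an
independent standard normal vector. Hence the best constant in the censoring
condition $\E(f_\beta-f_0)^2\ge C_2\,\E(x\beta-x\beta^0)^2$ of \cite{MvdG} is
$C_2=\sigma^3/2\asymp\pi^3$. Define
\[
R_*:=\min\Big\{1,\ \frac{s\log p}{n\pi^5}\Big\}.
\]

\begin{theorem}[The penalised Powell estimator]\label{T3}
Assume \eqref{standing} and $p\ge n^2$. Let $u$ be $s$-flat, $\beta^0=u/2$ and
$\varepsilon\sim N(0,1)$, and use the mechanism $a_u$. For every $\lambda>0$, with
probability at least $0.9$, every local minimiser $\hat\beta$ of \eqref{CL}
satisfies
\[
\|\hat\beta-\beta^0\|_2^2\gtrsim R_* .
\]
\end{theorem}
The same bound follows for minimisers over any set containing the unit ball. The
value of $\lambda$ may depend on all the unknowns, but not on the data. The
columns are well scaled in this example: on the uncensored observations each has
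variance between $1-1/s$ and $1$.

The estimator $\check\beta$ searches over all supports. Our last result gives
evidence that efficient methods cannot in general match it. We say that a
statistic has \emph{degree at most $D$} if, for fixed $(c_i,y_i)_{i\le n}$, it is a
polynomial of degree at most $D$ in the entries of $x_1,\dots,x_n$.

\begin{theorem}[Low-degree barrier]\label{T4}
Assume \eqref{standing}. There is $t\in(0,1]$ with $t^2\asymp R_*$ for which the
following holds. Consider the hypotheses
\begin{itemize}
\item[$H_1$:] $u$ is a uniformly random $s$-flat vector, $\beta^0=tu$, the
mechanism is $a_u$, and $\varepsilon\sim N(0,1)$;
\item[$H_0$:] $\beta^0=0$, the mechanism is $a\equiv\sigma/2$, and
$\varepsilon\sim N(0,1+t^2\sigma^2)$.
\end{itemize}
Every statistic $\Psi$ with $\E_{H_0}\Psi^2<\infty$ and degree at most
$C^{-1}\min\{d,\ d^2/(n\pi)\}$ satisfies
\[
(\E_{H_1}\Psi-\E_{H_0}\Psi)^2\le2p^{-1/6}\Var_{H_0}\Psi .
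\]
\end{theorem}

\begin{remark}
Both hypotheses satisfy Conditions \ref{C1}--\ref{C3} with $K=3$, $\kappa=1/4$ and
$L=1$, and an estimator with error below $t/2$ distinguishes them. If
$n\pi\le s^{2-\epsilon}$ with $0<\epsilon\le1$, the theorem excludes degrees up to
order $s^\epsilon$. Bounds of this type are customary evidence of computational
hardness \cite{KWB}. They do not prove hardness for all polynomial-time
algorithms.
\end{remark}

\section{Proofs}\label{S4}
\subsubsection*{Preliminary remarks and lemmas}
Condition \ref{C2} implies $\dot\nu_0\le\sqrt L$ and, for all $t\in\R$,
\begin{equation}\label{nu}
\begin{gathered}
|\nu_0(t/2)-\tfrac12|\gtrsim|\psi(t)|,\qquad
|\dot\nu_0(t)-\dot\nu_0(0)|\lesssim|\psi(t)|,\\
|\nu_0(t)-\tfrac12-\dot\nu_0(0)\psi(t)|\lesssim\psi(t)^2 .
\end{gathered}
\end{equation}
The grid has $|\G|\le p^s(2p^3+1)^s\le e^{5d}$ points. Rounding $\beta^0$ towards
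zero gives a point $\beta^*\in\G$ with $\|\beta^*-\beta^0\|_2\le p^{-2}$.

Let $P_N$ be the empirical measure of either half, and fix a class of at most
$e^{6d}$ functions with $|g|\le1$. By Bernstein's inequality and a union bound,
with probability at least $1-2/p$,
\begin{equation}\label{bern}
|(P_N-P)g|\lesssim\sqrt{Pg^2\cdot d/n}+d/n
\qquad\text{for all $g$ in the class.}
\end{equation}

\begin{lemma}[Pilot]\label{Lpilot}
With probability at least $1-2/p$ we have $\ell(\tilde\beta)\lesssim d/n$.
\end{lemma}
\begin{proof}
Fix $\beta$, condition on $(x,c)$, and put $t=f_\beta-f_0$ and
$V=\rho_\beta-\rho_{\beta^0}$. Then $|V|\le|t|$. If $t>0$, then $V=t$ on
$\{y\le f_0\}$, which has probability at least $1/2$, and $V<0$ implies
$\varepsilon>t/2$. If $t<0$, then $f_0=x\beta^0$. In this case $V=|t|$ on
$\{\varepsilon\ge0\}$, and $V<0$ implies $\varepsilon<t/2$. In both cases
\[
\E[\psi(V)\mid x,c]\ge|\psi(t)|\,|\nu_0(t/2)-\tfrac12|\gtrsim\psi(t)^2 .
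\]
The function $g_\beta=\psi(\rho_\beta-\rho_{\beta^*})$ differs from $\psi(V)$ by
at most $|x(\beta^*-\beta^0)|$. Hence $Pg_\beta\ge\ell(\beta)/C-C/n$ and
$Pg_\beta^2\le2\ell(\beta)+C/n$. On the event \eqref{bern},
\[
P_N^{(1)}g_\beta\ge\ell(\beta)/C-Cd/n\qquad\text{for all }\beta\in\G .
\]
Since $\psi$ is odd, the criterion defining the pilot is at most $Cd/n$ at
$\beta^*$. It is therefore at most $Cd/n$ at $\tilde\beta$. In particular
$P_N^{(1)}g_{\tilde\beta}\le Cd/n$, and the claim follows.
\end{proof}

In the next three lemmas, $A$ is an event determined by $(x,c)$ with
$P(A)=\alpha>0$. We use the greedy selection familiar from reduced basis methods.
Given a non-empty compact set, choose $\Delta_j$ in it at maximal distance $b_j$
from $V_{j-1}:=\operatorname{span}(\Delta_1,\dots,\Delta_{j-1})$, starting from
$V_0=\{0\}$. Then $b_1\ge b_2\ge\dots$, and the whole set lies within distance
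$b_j$ of $V_{j-1}$. As long as $b_j>0$, let $u_j$ be the $j$-th Gram--Schmidt unit
vector of the sequence.

\begin{lemma}[Volume bound]\label{Lvol}
If $P\big(\sum_{i\le j}|x\Delta_i|\le jt\mid A\big)\ge1/2$, then
$b_j\le2eKt\,(2/\alpha)^{1/j}$.
\end{lemma}
\begin{proof}
Assume $b_j>0$. The vector $(x\Delta_i)_{i\le j}$ is the image of
$(xu_i)_{i\le j}$ under a triangular matrix with diagonal $b_1,\dots,b_j$. So its
density is at most $(K/b_j)^j$. The $l_1$-ball of radius $jt$ in $\R^j$ has volume
$(2jt)^j/j!\le(2et)^j$. Hence $\alpha/2\le(2eKt/b_j)^j$.
\end{proof}

Call a function $w=\sum_{j\le k}w_j(x,c)u_j$ \emph{admissible for $A$} if the
$u_j$ are orthonormal, the $w_j$ vanish outside $A$, and
$\sum_j\|w_j\|_\infty^2\le C/\alpha^2$. In particular $\|w\|_2\lesssim1/\alpha$
pointwise. The next lemma is the main step. Its point is that no factor
$1/\alpha$ appears in the first inequality.

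\begin{lemma}[Repairing the damaged directions]\label{Lkey}
There is an admissible $w$ such that, for all $\Delta\in\R^p$,
\[
\big\|\Delta-\E[w\cdot x\Delta\mid A]\big\|_2\lesssim\E[\,|x\Delta|\mid A],
\qquad
\|\Delta\|_2\lesssim\alpha^{-1}\E[\,|x\Delta|\mid A].
\]
\end{lemma}
\begin{proof}
Apply the greedy selection to the unit ball of the norm
$\|\Delta\|_A:=\E[\,|x\Delta|\mid A]$. By Markov's inequality, Lemma \ref{Lvol}
applies with $t=2$, so $b_j\le4eK(2/\alpha)^{1/j}$ for all $j$. By homogeneity,
\begin{equation}\label{greedy}
|\langle u_j,\Delta\rangle|\le\operatorname{dist}(\Delta,V_{j-1})
\le b_j\|\Delta\|_A .
\end{equation}
The case $j=1$ gives the second claim.

By \eqref{greedy}, the functional $x\Delta\mapsto\langle u_j,\Delta\rangle$ has
norm at most $b_j$ on a subspace of $L^1(P(\cdot\mid A))$. The Hahn--Banach theorem
gives a function $w_j$, vanishing outside $A$, with $|w_j|\le b_j$ and
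$\E[w_j\,x\Delta\mid A]=\langle u_j,\Delta\rangle$ for all $\Delta$. Take
$k=\min\{p,\lceil\log(2/\alpha)\rceil\}$. Then
\[
\sum_{j\le k}b_j^2\lesssim\alpha^{-2}+k\alpha^{-1}\lesssim\alpha^{-2},
\]
so $w=\sum_{j\le k}w_ju_j$ is admissible. The vector $\E[w\cdot x\Delta\mid A]$ is
the projection of $\Delta$ on $V_k$. If $k=p$ we are done. Otherwise use
\eqref{greedy} and $b_{k+1}\le4e^2K$.
\end{proof}

\begin{lemma}[Clipped version]\label{Lclip}
Let $0<r\le\alpha/144$. Let $D_0$ be a finite non-empty set of vectors with
$\E[\psi(x\Delta)^2\mid A]\le r$. There is an admissible $w$ such that, for all
$\Delta\in D_0$,
\[
\big\|\Delta-\E[w\,\psi(x\Delta)\mid A]\big\|_2\lesssim\sqrt r+r/\alpha,
\qquad \|\Delta\|_2\lesssim\sqrt r/\alpha .
\]
\end{lemma}
\begin{proof}
For $\Delta\in D_0$ and $0<t\le1$ we have $P(|x\Delta|>t\mid A)\le r/t^2$. Select
$\Delta_1,\Delta_2,\Delta_3$ greedily from $D_0$. Lemma \ref{Lvol} with
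$t=\sqrt{6r}$ gives $b_3\lesssim\sqrt r\,\alpha^{-1/3}\le r^{1/6}$.

Write $\Delta\in D_0$ as $\theta_1\Delta_1+\theta_2\Delta_2+\Delta'$ with
$\Delta'\perp V_2$, taking $\theta_j=0$ if $b_j=0$. Then $\|\Delta'\|_2\le b_3$.
We have $|\theta_2|\le1$, because
$|\theta_2|b_2\le\operatorname{dist}(\Delta,V_1)\le b_2$. We have $|\theta_1|\le2$,
because $|\theta_1|b_1\le\|\Delta\|_2+\|\Delta_2\|_2\le2b_1$.

Let $A':=A\cap\{|x\Delta_1|\vee|x\Delta_2|\le1/6\}$, so that
$P(A'\mid A)\ge1-72r\ge1/2$. On $A'$,
\[
|x\Delta-\psi(x\Delta)|=(|x\Delta|-1)_+\le(|x\Delta'|-\tfrac12)_+
\le2^{11}|x\Delta'|^{12}.
\]
Consequently
\[
\E[\,|x\Delta-\psi(x\Delta)|\mid A']\lesssim b_3^{12}/\alpha\lesssim r^2/\alpha\le r,
\qquad \E[\,|x\Delta|\mid A']\lesssim\sqrt r .
\]
Let $w'$ be given by Lemma \ref{Lkey} for $A'$, and put $w=w'/P(A'\mid A)$. Then
$\E[w\,\psi(x\Delta)\mid A]=\E[w'\psi(x\Delta)\mid A']$. Both claims follow from
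the last display, Lemma \ref{Lkey} and $\|w'\|_2\lesssim1/\alpha$.
\end{proof}

\subsubsection*{The upper bound}
\begin{proof}[Proof of Theorem \ref{T1}]
The vector $\check\beta-\beta^0$ is $2s$-sparse, so the first bound implies the
second. Its norm is at most $2$, so we may assume that $R$ is smaller than a
suitable constant. Then $R$ equals the sum in \eqref{rate}, and $d/(n\pi^2)$ is as
small as we wish.

\emph{Step 1: the selected observations.} Condition on a first half for which the
bound of Lemma \ref{Lpilot} holds. Put
\[
A:=\{x\tilde\beta\ge c+\tfrac12\},\quad \alpha:=P(A),\quad
\Delta^0:=\tilde\beta-\beta^0,\quad \Delta^*:=\tilde\beta-\beta^* .
\]
On $\{x\beta^0\ge c+1\}\setminus A$ we have $|f_{\tilde\beta}-f_0|\ge1/2$. Thus
$\alpha\ge\pi-4\ell(\tilde\beta)\ge\pi/2$. On $A$ we have
$f_{\tilde\beta}-f_0=\min\{x\Delta^0,\,x\tilde\beta-c\}$, and so
$|\psi(x\Delta^0)|\le2|\psi(f_{\tilde\beta}-f_0)|$. It follows that
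$\E[\one_A\psi(x\Delta^*)^2]\lesssim d/n$.

Apply \eqref{bern} on the second half to $\one_A$ and to the functions
$\one_A\psi(x\Delta)^2$, $\Delta\in\tilde\beta-\G$. All of them satisfy
$Pg^2\le Pg$. For $C_0$ large enough and a suitable $r=Cd/(n\alpha)$, we obtain
with probability at least $1-2/p$ that
\begin{equation}\label{good1}
|I|\asymp n\alpha,\qquad
\Delta^*\in\hat D\subset
D_0:=\{\Delta\in\tilde\beta-\G:\ \E[\psi(x\Delta)^2\mid A]\le r\}.
\end{equation}
Since $d/(n\alpha^2)$ is small, $r\le\alpha/144$. By Markov's inequality, with
probability at least $1-K/p$,
\begin{equation}\label{good2}
\sum_{i\in I}|x_i(\beta^*-\beta^0)|\le1 .
\end{equation}

\emph{Step 2: good weights exist.} Take $w=\sum_jw_ju_j$ from Lemma \ref{Lclip}.
It does not depend on the second half. The functions
$g=w_j\psi(x\Delta)/\|w_j\|_\infty$ with $\Delta\in D_0$ number at most
$pe^{5d}\le e^{6d}$, and they satisfy $Pg^2\le\alpha r\lesssim d/n$. By
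\eqref{bern}, with probability at least $1-2/p$, all their deviations are
$O(d/n)$. Put $W_i:=w(x_i,c_i)/(N\alpha)$. Summing squares over $j$ gives
\[
\max_{\Delta\in D_0}
\Big\|\sum_{i\in I}W_i\psi(x_i\Delta)-\E[w\,\psi(x\Delta)\mid A]\Big\|_2
\lesssim\frac{d}{n\alpha}\Big(\sum_j\|w_j\|_\infty^2\Big)^{1/2}
\lesssim\frac r\alpha .
\]
Moreover $\|W_i\|_2\lesssim1/(n\alpha^2)$. By Lemma \ref{Lclip} and \eqref{good1},
\begin{equation}\label{good3}
J(\hat W)\le J(W)\lesssim r+\frac{r^2}{\alpha^2}
+\frac{n\alpha+d^2}{n^2\alpha^4}\lesssim R .
\end{equation}

\emph{Step 3: the correction.} Condition also on values $(x_i,c_i)$ of the second
half for which \eqref{good1}--\eqref{good3} hold. Denote the conditional
expectation by $\E'$. The weights are now fixed, and the errors of the second half
are still independent with distribution $\nu_0$. For $i\in I$ and $t\ge0$,
\[
\{y_i\le x_i\tilde\beta+t\}=\{\varepsilon_i\le x_i\Delta^0+t\}.
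\]
By \eqref{nu}, \eqref{good2} and $\Delta^*\in\hat D$,
\[
\nu_0(x_i\Delta^0)-\tfrac12=\dot\nu_0(0)\psi(x_i\Delta^*)+e_i,
\qquad \sum_{i\in I}|e_i|\lesssim d .
\]
The total variance of $U$ is at most $|I|\max_i\|\hat W_i\|_2^2$, and
$\|\sum_i\hat W_ie_i\|_2\lesssim d\max_i\|\hat W_i\|_2$. Therefore
\[
\E'\|U-\dot\nu_0(0)\Delta^*\|_2^2\lesssim J(\hat W)\lesssim R .
\]

Before truncation at $\kappa$, the estimate $\hat\nu$ has variance $O(1/(|I|h))$.
By \eqref{nu}, its bias is at most a multiple of
$h+|I|^{-1}\sum_{i\in I}|\psi(x_i\Delta^0)|\lesssim h+\sqrt r$. Truncation can only
reduce the error, so $\E'(\hat\nu-\dot\nu_0(0))^2\lesssim r+|I|^{-2/3}$. Now
\[
\tilde\beta-\frac U{\hat\nu}-\beta^*
=\frac{(\hat\nu-\dot\nu_0(0))\Delta^*+(\dot\nu_0(0)\Delta^*-U)}{\hat\nu},
\]
where $\hat\nu\ge\kappa$, and $\|\Delta^*\|_2^2\lesssim r/\alpha^2$ by Lemma
\ref{Lclip}. Using $r|I|^{-2/3}\le r^2+|I|^{-1}$, we obtain
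\[
\E'\|\tilde\beta-U/\hat\nu-\beta^*\|_2^2
\lesssim\frac{r^2}{\alpha^2}+\frac1{n\alpha^3}+R\lesssim R .
\]
Replacing $\beta^*$ by $\beta^0$ changes the distance by at most $p^{-2}$, and
projection on $\B_s$ at most doubles the distance to $\beta^0$. The excluded
events have probability $O(1/p)$. Since $1/p\le R$, the theorem follows.
\end{proof}

\subsubsection*{The minimax lower bound}
Let $O$ be the size of the intersection of a fixed and a uniformly random
$k$-subset of a set of size $p'$. If $k^2/p'\le p^{-1/3}$ and $p\ge64$, then
\begin{equation}\label{overlap}
P(O\ge j)\le\binom kj\Big(\frac k{p'}\Big)^j\le p^{-j/3},
\qquad \E\,p^{O/6}\le1+2p^{-1/6}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{P1}]
We may assume $\pi\ge1/p$, since raising $\pi$ to $1/p$ does not change the claim.
Let $\beta^0=\bar\beta+\Delta$, where $\Delta$ is uniform among the $s$-sparse
vectors with $s$ entries $\pm\delta/\sqrt s$, and $\delta\le1$.

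Put $Q:=P(x\bar\beta+\varepsilon>c\mid x,c)$ and $H(t):=(e^{|t|}-1)^2$. Given
$(x,c)$, consider the likelihood ratio of $\bar\beta+\Delta$ against $\bar\beta$.
On $\{y>c\}$ it lies in $[e^{-|x\Delta|},e^{|x\Delta|}]$. On $\{y=c\}$ it equals
$(1+Q(e^{x\Delta}-1))^{-1}$, which is within $Q(e^{|x\Delta|}-1)$ of $1$. The
conditional $\chi^2$-divergence is thus at most $2QH(x\Delta)$. So the mutual
information $\mathcal I$ between $\Delta$ and the data is at most $2n\E[QG(x)]$,
where $G(x):=\E_\Delta H(x\Delta)$.

Since $H(\delta t)\le\delta^2H(t)$, we have $\E G\lesssim\delta^2$. Let $\Delta'$
be an independent copy of $\Delta$ and $q:=\langle\Delta,\Delta'\rangle/\delta^2$,
so that $\E q^2=1/p$. As $H$ is even, its Hermite expansion has no linear term.
The covariance of $H(x\Delta)$ and $H(x\Delta')$ given $\Delta,\Delta'$ is
therefore at most $Cq^2\delta^4$. Hence $\Var G\lesssim\delta^4/p$. With
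$\E Q^2\le\E Q\le\pi$ we get
\[
\E[QG]\le\pi\,\E G+\sqrt{\pi\Var G}\lesssim\pi\delta^2 .
\]
If two possible values of $\Delta$ lie in one $l_1$-ball of radius
$\delta\sqrt s/2$, their supports share at least $s/2$ indices. By
\eqref{overlap}, such a ball has prior mass at most $e^{-d/6}$. Fano's inequality
gives
\[
P\big(\|\hat\beta-\beta^0\|_1\le\delta\sqrt s/2\big)\le6(\mathcal I+\log2)/d .
\]
This is at most $1/2$ if $\delta^2$ is a small multiple of $\min\{1,d/(n\pi)\}$.
\end{proof}

The next lemma is the usual Hermite calculation for single-index models (see
\cite{DPLB}). Let $h_l$ be the orthonormal Hermite polynomials. Let $P_u$ be the
law of a pair $(z,\omega)$, where $z\sim N(0,I_{p'})$ and $\omega$ is generated
from $Z=zu$ by a kernel that does not depend on the unit vector $u$. Let $P_0$ be
the product of the two marginals. Put
\[
\zeta_l(\omega):=\E[h_l(Z)\mid\omega],\qquad \gamma_l:=\E\zeta_l^2,\qquad
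\Gamma(q):=1+\sum_{l\ge1}\gamma_lq^l .
\]
Let $\Gamma_{n,D}$ be the power series of $\Gamma^n$ truncated at degree $D$.
Degrees of statistics refer to the variables $z_i$. If $\chi^2(P_u\|P_0)$ is
finite, it equals $\Gamma(1)-1$, and we then also allow $D=\infty$, meaning no
restriction.

\begin{lemma}[Hidden direction]\label{Lherm}
Let $\bar P$ be the mixture of $P_u^{\otimes n}$ over a uniformly random $k$-flat
$u$, where $k^2/p'\le p^{-1/3}$. Suppose that $\Gamma_{n,D}(q)\le p^{kq/6}$ on
$[0,1]$. Then every $\Psi\in L^2(P_0^{\otimes n})$ of degree at most $D$ satisfies
$(\bar\E\Psi-\E_0\Psi)^2\le2p^{-1/6}\Var_0\Psi$.
\end{lemma}
\begin{proof}
Under $P_u$, the component of $z$ orthogonal to $u$ is standard normal and
independent of $(Z,\omega)$. Integrate it out and expand in Hermite polynomials.
This gives $\E_u\Psi=\E_0[\Psi\mathcal L_u]$ with
\[
\mathcal L_u:=\sum_{l_1+\dots+l_n\le D}\
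\prod_{i=1}^n\zeta_{l_i}(\omega_i)h_{l_i}(z_iu).
\]
We have $\E h_l(zu)h_{l'}(zu')=\one\{l=l'\}\langle u,u'\rangle^l$. Hence
$\E_0\mathcal L_u=1$ and
$\E_0\mathcal L_u\mathcal L_{u'}=\Gamma_{n,D}(\langle u,u'\rangle)$. For
independent $u,u'$ the inner product is distributed as $O/k$. By \eqref{overlap},
the average of $\mathcal L_u$ over $u$ has variance at most $2p^{-1/6}$. Apply the
Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
If an estimator is projected on $\B_s$, the $l_1$-error of the projection is at
most $2\sqrt{2s}$ times the original $l_2$-error. So it suffices to prove the
$l_1$-bound, and we may treat the three terms of \eqref{rate} separately. The
first follows from Proposition \ref{P1} with $\bar\beta=0$ and $a\equiv\pi$.

For the other two, let $\varepsilon\sim N(0,1)$, $\tau=4\pi$ and
$k=\lfloor s/2\rfloor$. Let $v$ be the $k$-flat vector on the first $k$
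coordinates, and let $u$ be $k$-flat on the remaining $p'=p-k$ coordinates. Put
$X=xv$ and $Z=xu$. For $0\le\eta\le1/4$, use the tilted slab
\[
a(x):=\tfrac12\exp\big(-\tfrac12(X/\tau+\eta Z)^2\big),
\qquad \E a=\tfrac12(1+\tau^{-2}+\eta^2)^{-1/2}\in(\pi,2\pi).
\]

\emph{Second term.} Take $\eta=0$ and $\beta^0=\pm tv$ with
$t^2=\min\{1,1/(2n\tau^3)\}$. The Kullback--Leibler divergence between the two
samples is $2nt^2\E[aX^2]\le nt^2\tau^3\le1/2$. Their total variation distance is
thus at most $1/2$, while the parameters are at $l_1$-distance $2t\sqrt k$. Le
Cam's method gives a risk $\gtrsim st^2$.

\emph{Third term.} Take
\[
\eta^2:=\min\Big\{\frac\tau{16},\frac{k\log p}{48n\tau}\Big\},\qquad
b:=\frac{\eta^2}{\tau(1+\eta^2)},\qquad \beta^0=\pm(\eta u+bv)\in\B_s .
\]
Let $z$ consist of the last $p'$ coordinates of $x$. Let $\omega$ consist of the
first $k$ coordinates together with $(c,y)$. Given $X$ and $c=-\infty$, the
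variable $Z$ is normal with mean $-bX/\eta$. Hence $x\beta^0=\pm(\eta Z+bX)$ is
conditionally centred normal. So \emph{the law of $\omega$ is the same for both
signs}, and both signs lead to the same $P_0$.

Let $\mathcal K_t$ be the law of $\omega$ given $Z=t$. Its part with $c=-\infty$
has, in $(X,y)$, the density
\[
\frac{\phi(X)}{\phi(0)}\cdot\frac\tau2\cdot
\Big[\tau^{-1}\phi(X/\tau+\eta t)\,\phi(y\mp bX\mp\eta t)\Big].
\]
The first factor is at most $1$ and does not depend on $t$. Under the density in
brackets, $(X/\tau,y\mp bX)$ is normal with mean $(-\eta t,\pm\eta t)$ and identity
covariance. This part therefore contributes at most
$\frac\tau2(e^{2\eta^2(t-t')^2}-1)$ to $\chi^2(\mathcal K_t\|\mathcal K_{t'})$.

Write $a_t$ for $a$ at $Z=t$. Since $a_{t'}\le1/2$, the censored part contributes
\[
\int\frac{(a_t-a_{t'})^2}{1-a_{t'}}\,\phi(X)\,dX
\le\int\frac{(a_t-a_{t'})^2}{a_{t'}}\,\phi(X)\,dX
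\le\frac\tau2\big(e^{\eta^2(t-t')^2}-1\big).
\]
Let $Z'$ be an independent copy of $Z$. By convexity of the $\chi^2$-divergence,
\[
\chi^2(P_u\|P_0)\le\E\,\chi^2(\mathcal K_Z\|\mathcal K_{Z'})
\le\tau\big((1-8\eta^2)^{-1/2}-1\big)\le8\tau\eta^2 .
\]
Thus $\Gamma(q)^n\le\exp(8n\tau\eta^2q)\le p^{kq/6}$ on $[0,1]$.

Apply Lemma \ref{Lherm} with $D=\infty$ to indicator functions. For each sign, the
mixture over $u$ is within total variation distance $p^{-1/12}$ of
$P_0^{\otimes n}$. So the two mixtures are within distance $1/2$ of each other.
Parameters with opposite signs are at $l_1$-distance at least $2b\sqrt k$. Le
Cam's method gives a risk $\gtrsim sb^2$, and $b\asymp\min\{1,d/(n\pi^2)\}$.
\end{proof}

\subsubsection*{The penalised estimator and low-degree statistics}
We need the quotient property of Gaussian matrices (see \cite{Woj}). In our range
it has a short proof.

\begin{lemma}\label{Lquot}
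Let $X_j$ be between $p/2$ and $p$ independent $N(0,I_m)$ vectors, where
$m\le\sqrt p$ and $p\ge p_0$. With probability at least $0.99$,
\[
\max_j|\langle X_j,g\rangle|\ge\tfrac12\sqrt{\log p}\,\|g\|_2
\qquad\text{for all }g\in\R^m .
\]
\end{lemma}
\begin{proof}
For a fixed unit vector $g$ and large $p$, each $|\langle X_j,g\rangle|$ exceeds
$\sqrt{(\log p)/2}$ with probability at least $2p^{-1/3}$. The probability that
none does is at most $\exp(-p^{2/3})$. Take a union bound over a $1/p$-net of the
sphere with at most $(3p)^{\sqrt p}$ points. With probability at least
$1-p^{-1/2}$ we also have $\max_j\|X_j\|_2\le p$. Passing from the net to the
sphere then costs at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $X,Y,\varepsilon$ collect the $m$ uncensored rows, and let $\Lambda=n\lambda$.
Then $n$ times \eqref{CL} equals $\|Y-X\beta\|_1+\Lambda\|\beta\|_1$. Given which
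rows are uncensored, $Xu=\sigma\xi$ with $\xi\sim N(0,I_m)$, and $\xi$,
$\varepsilon$ and $X_\perp:=X(I_p-uu^T)$ are independent. Put
\[
\delta:=\min\Big\{\frac14,\ \frac1{80}\sqrt{\frac d{n\tau^5}}\Big\}.
\]
We show that there is no local minimiser at distance less than $\delta$ from
$\beta^0$.

\emph{Step 1: a modified objective.} Define the convex function
\[
\Phi(\beta):=\max_{g,z}\ \Phi_{g,z}(\beta),\qquad
\Phi_{g,z}(\beta):=\langle g,Y-X\beta\rangle+\Lambda\langle z,\beta\rangle,
\]
where the maximum is over $\|g\|_\infty\le1$, $\|z\|_\infty\le1$ and
$\langle z,u\rangle\ge\sqrt s/2$. If $\|\beta-\beta^0\|_2<1/4$, then fewer than
$s/4$ entries of $\beta$ on the support of $u$ are non-positive. So
$z=\operatorname{sign}(\beta)$ is allowed, and $\Phi$ agrees with the objective on
this open ball. A local minimiser of \eqref{CL} in the ball is therefore a global
minimiser of $\Phi$.

\emph{Step 2: a dual solution.} Consider the hyperplane
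$\mathcal H:=\{\beta^0-\delta u+\theta:\ \theta\perp u\}$. On it,
\[
Y-X\beta=e-X_\perp\theta,\qquad e:=\varepsilon+\delta\sigma\xi .
\]
The choice $g=0$, $z=\sqrt s\,u$ shows that $\Phi$ is bounded below on
$\mathcal H$. By linear programming duality, $\min_{\mathcal H}\Phi$ is attained,
and there is an allowed pair $(g,z)$ for which $\Phi_{g,z}$ is constant on
$\mathcal H$ and equal to this minimum. Choose the pair of least Euclidean norm.
It is a function of $(e,X_\perp)$ only.

Constancy on $\mathcal H$ gives $\langle X_j,g\rangle=\Lambda z_j$ for every column
$j$ outside the support of $u$. By Lemma \ref{Lquot},
$\|g\|_2\le2\Lambda/\sqrt{\log p}$ with probability at least $0.99$.

\emph{Step 3: the slope in direction $u$.} Write
$\xi=\frac{\delta\sigma}{1+\delta^2\sigma^2}\,e+\xi'$. Given the uncensored
indices, $\xi'$ is centred normal with covariance at most $I_m$ and is independent
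of $(e,X_\perp)$, hence of $g$. Also $\E\|e\|_2^2\le2\E m\le n\tau$. So with
probability at least $0.98$ we have $\|e\|_2\le10\sqrt{n\tau}$ and
$|\langle g,\xi'\rangle|\le10\|g\|_2$. Together with Step 2, for $p\ge p_0$,
\[
\langle g,Xu\rangle=\sigma\langle g,\xi\rangle
\le\frac{20\Lambda}{\sqrt{\log p}}\big(\delta\sqrt{n\tau^5}+1\big)
<\frac{\Lambda\sqrt s}2\le\Lambda\langle z,u\rangle .
\]
Thus $\Phi_{g,z}$ is strictly increasing in direction $u$. If
$\|\beta-\beta^0\|_2<\delta$, then $\langle\beta-\beta^0,u\rangle>-\delta$, and so
\[
\Phi(\beta)\ge\Phi_{g,z}(\beta)>\min_{\mathcal H}\Phi .
\]
By Step 1, $\beta$ is not a local minimiser of \eqref{CL}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Take $t^2:=\min\{1,d/(12n\tau^5)\}$. We use Lemma \ref{Lherm} with $z=x$,
$\omega=(c,y)$ and $k=s$. The product of the marginals is exactly the model $H_0$.

On censored observations $\zeta_1=0$ by symmetry. On uncensored ones,
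$Z\sim N(0,\sigma^2)$ and $\zeta_1=t\sigma^2y/(1+t^2\sigma^2)$. Hence
$\gamma_1\le t^2\tau^5/2$.

For $l\ge2$ we use the inequality $h_l(Z)^2\le e^{Z^2/2}$ \cite{Indritz}. Since
$\sigma^2\le1/2$, it gives $\E[h_l(Z)^2\mid c=-\infty]\le\sqrt2$. The uncensored
observations thus contribute at most $\sqrt2\,\sigma/2$ to $\gamma_l$. Because
$\E h_l(Z)=0$, on censored observations
\[
\zeta_l=-\frac{\sigma/2}{1-\sigma/2}\,\E[h_l(Z)\mid c=-\infty],
\]
and these also contribute at most $\sqrt2\,\sigma/2$. So $\gamma_l\le2\tau$.

Put $q_0:=\min\{1/2,\ d/(96n\tau)\}$ and let $D\le q_0d/12$. For $0\le q\le q_0$,
\[
\Gamma_{n,D}(q)\le\Gamma(q)^n\le\exp\big(n\gamma_1q+4n\tau q^2\big)\le e^{qd/12}.
\]
The polynomial $\Gamma_{n,D}$ has non-negative coefficients and degree at most
$D$. So for $q>q_0$,
\[
\Gamma_{n,D}(q)\le(q/q_0)^D\,\Gamma_{n,D}(q_0)\le e^{Dq/q_0}e^{qd/12}\le e^{qd/6}.
\]
As $e^{qd/6}=p^{sq/6}$, Lemma \ref{Lherm} applies.
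\end{proof}

\section{Comparison of the rates}\label{S5}
\subsection{An example}
Take $p=n^2$, $\pi=n^{-1/5}$ and $s\log p\asymp\sqrt n$. The table evaluates the
formulas above; it is not a simulation.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Squared $l_2$-error & Order & In the example\\
\hline
Counting the uncensored observations & $s\log p/(n\pi)$ & $n^{-3/10}$\\
Minimax risk (Theorems \ref{T1} and \ref{T2}) & $R$ & $n^{-1/5}$\\
Optimal prediction bound divided by $C_2$ & $s\log p/(n\pi^3)$ & $n^{1/10}$\\
Lower bound for \eqref{CL} (Theorem \ref{T3}) & $R_*$ & $1$\\
\hline
\end{tabular}
\end{center}

Here the third term of $R$ dominates. The corrected estimator converges at a
polynomial rate under every mechanism that satisfies Condition \ref{C3}. Under the
slab mechanism, the penalised Powell estimator is inconsistent for every sequence
of tuning parameters. Statistics of degree up to order $n^{1/5}$ do not even
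separate a signal of constant size from zero.

\subsection{Conclusion}
\begin{itemize}
\item[-] The percentage of uncensored data guarantees the rate $R$, and in the
range \eqref{standing} it guarantees nothing better.
\item[-] The worst mechanism raises the sample size needed for consistency from
$s\log p/\pi$ to $s\log p/\pi^2+1/\pi^3$.
\item[-] The penalised Powell estimator needs at least of order $s\log p/\pi^5$
observations in the worst case.
\item[-] We have not shown that $R_*$ is attained in polynomial time for all
mechanisms. The minimax rate for $s>p^{1/3}$, where Theorem \ref{T1} still holds,
is also not settled here.
\end{itemize}

\end{document}
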